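# SEMIMONOTONE SUBJETS AS MANIFOLDS: TWO SHARP DINI CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower semicontinuous function on an Asplund space, local semimonotonicity of the Fréchet subjet is known to characterize uniform subdifferentiability. We show that it also makes the subjet a topological manifold modelled on the space, provided its concave modulus $\mu$ satisfies $\int_0^1\mu(t)\,dt/t<\infty$. In Hilbert spaces, $\int_0^1\mu(t)^2\,dt/t<\infty$ suffices. Both conditions are exact: for every concave modulus violating the first (resp. the second), there is a function on $c_0(\ell_2)$ (resp. on $\ell_2$) whose subjet is semimonotone with that modulus and is not locally connected.

**Key words:** *Asplund space, Dini condition, Minty parametrization, semimonotonicity, subjet, uniform subdifferentiability*

**Mathematics Subject Classification:** *49J52, 47H05, 57N20*

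## 1 Introduction

The one-jet of a function of class $C^1$ is a copy of the underlying space. One may ask which nonsmooth functions keep this feature, at least locally, when the jet is replaced with the subjet.

Natural candidates are the uniformly subdifferentiable functions. Penot [10, Thms 5.1, 5.3], building on a quantitative result of Ngai and Théra [9, Thm 4], characterizes them in Asplund spaces by the semimonotonicity of a piece of the subjet. These results do not describe the shape of that piece. More is known for zero or linear moduli. Minty's theorem [8] parametrizes the subdifferential of a convex function on a Hilbert space. Poliquin and Rockafellar [11, Thm 4.7] obtain a Lipschitz manifold for prox-regular functions on $\mathbb R^n$; see [2] for prox-regularity in Hilbert spaces and [3] for a generic semialgebraic analogue. Minty's method requires resolvents which exist and are single-valued. Existence may fail in nonreflexive spaces, and uniqueness already fails for $x\mapsto-|x|^{3/2}$ on $\mathbb R$.

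Our purpose is to determine exactly the moduli for which the semimonotonicity assumption of [10] yields a manifold, both in the class of Asplund spaces and in each infinite dimensional Hilbert space. The results are stated in Section 3, where we also recover the implication of [10, Thm 5.1] with its best remainder. That step is a standard penalization. The main contributions are the manifold theorems of Sections 4 and 5 and the counterexamples of Section 6. The latter are infinite dimensional, and we make no claim of necessity in $\mathbb R^n$.

We borrow the notion of quasidensity from Simons [13] and Simons and Wang [14]. Composing maps scale by scale goes back to Reifenberg [12], and iterated averaging to Michael [7]. In Section 5, manifolds are recognized by Toruńczyk's theorem [15].

## 2 Preliminaries

Throughout, $X$ is a real Asplund space and $\mathcal S(X)$ is the set of proper lower semicontinuous (l.s.c.) functions $f:X\to\mathbb R\cup\{+\infty\}$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. With $\partial$ the Fréchet subdifferential, the *subjet* of $f$ is
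$$Jf:=\{(x,x^*,f(x)):x^*\in\partial f(x)\},$$
endowed with the norm topology.

By a *modulus* we mean a continuous, concave, nondecreasing function $\mu:\mathbb R_+\to\mathbb R_+$ with $\mu(0)=0$. It satisfies
$$\mu(\lambda t)\le(1+t)\mu(\lambda)\qquad(\lambda,t\ge0).\tag{2.1}$$
A subset of $Z:=X\times X^*$, or of $Jf$, is *$\mu$-monotone* if any two of its points satisfy
$$\langle x^*-y^*,x-y\rangle\ge-\mu(\|x-y\|)\|x-y\|.$$
A bounded set is semimonotone in the sense of [10] if and only if it is $\mu$-monotone for some such $\mu$. For $p=1,2$ we consider the condition
$$\int_0^1\mu(t)^p\,\frac{dt}t<\infty.\tag{$D_p$}$$
It implies that $\sum_{k\ge0}\mu(2^{-k}\lambda)^p$ converges uniformly for $\lambda\in[0,1]$.

For $\lambda\in(0,1]$ and $z=(x,x^*)\in Z$, set
$$\|z\|_\lambda^2:=\lambda^{-2}\|x\|^2+\|x^*\|^2,\qquad Q_\lambda(z):=\lambda^{-1}\langle x^*,x\rangle,\qquad\Delta_\lambda(z):=\tfrac12\|z\|_\lambda^2+Q_\lambda(z).$$
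We write $\|z\|:=\|z\|_1$, and $d_\lambda$ is the distance associated with $\|\cdot\|_\lambda$. One has $\|z\|\le\|z\|_\lambda\le\|z\|/\lambda$, $\Delta_\lambda\ge0$ and
$$|\Delta_\lambda(z)-\Delta_\lambda(w)|\le\|z-w\|_\lambda(\|z\|_\lambda+\|w\|_\lambda).\tag{2.2}$$

We use three classical properties of Asplund spaces (see [5]): separable subspaces have separable duals, $X$ and $X^*$ have the same density character, and $B_{X^*}$ is weak* sequentially compact. We also use the fuzzy minimization rule [4]. It states that if $v\in\operatorname{dom}f$ is a local minimizer of $f+k$, with $f\in\mathcal S(X)$ and $k$ convex continuous, then there are $y^*\in\partial f(y)$ and $u^*\in\partial k(u)$ with $\|y-v\|$, $\|u-v\|$, $|f(y)-f(v)|$ and $\|y^*+u^*\|$ arbitrarily small.

**Lemma 2.1.** *Let $f\in\mathcal S(X)$ and let $k:X\to\mathbb R$ be convex and Lipschitzian on bounded sets. Suppose $f+k$ has a finite infimum on a closed ball and a minimizing sequence lying in a smaller concentric ball. Then there are a minimizing sequence $(y_n)$ and $y_n^*\in\partial f(y_n)$, $u_n^*\in\partial k(u_n)$ with $\|y_n-u_n\|\to0$ and $\|y_n^*+u_n^*\|\to0$.*

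*Proof.* Ekeland's principle gives a minimizing sequence of interior points $v_n$ which minimize $f+k+\varepsilon_n\|\cdot-v_n\|$ on the ball, with $\varepsilon_n\to0$. Apply the fuzzy rule at $v_n$, then the convex sum rule. $\square$

Two maps are *$\mathcal U$-close*, for a cover $\mathcal U$, if their values at each point lie in a common member of $\mathcal U$.

**Theorem 2.2 (Toruńczyk [15]; see [1] for this formulation).** *Let $\kappa$ be an infinite cardinal. Every infinite dimensional Banach space of density $\kappa$ is homeomorphic to $\ell_2(\kappa)$. A completely metrizable absolute neighborhood retract (ANR) $Y$ of density at most $\kappa$ is an $\ell_2(\kappa)$-manifold if the following hold for every open cover $\mathcal U$ of $Y$:*

(T1) *there are continuous maps $R_n:Y\to Y$ $(n\in\mathbb N)$, $\mathcal U$-close to the identity, whose images form a locally finite family;*

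(T2) *for every $m\ge0$, any continuous maps $g_\alpha:[0,1]^m\to Y$ $(\alpha<\kappa)$ are $\mathcal U$-close to continuous maps $g'_\alpha$ whose images form a discrete family.*

## 3 Subdifferential Characterizations

**Theorem 3.1.** *Let $X$ be an Asplund space, let $f\in\mathcal S(X)$, and suppose $\bar\jmath=(\bar x,\bar x^*,f(\bar x))\in Jf$ has a $\mu$-monotone neighborhood in $Jf$.*

(a) *There is $r>0$ such that, for all $(x,x^*,f(x))\in Jf$ near $\bar\jmath$ and all $y\in B[\bar x,r]$,*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\int_0^{\|y-x\|}\mu(t)\,dt.\tag{3.1}$$

(b) *If $(D_1)$ holds, $\bar\jmath$ has an open neighborhood in $Jf$ homeomorphic to $X$.*

(c) *If $X$ is a Hilbert space and $(D_2)$ holds, $\bar\jmath$ has an open neighborhood in $Jf$ uniformly homeomorphic to an open ball of $X$.*

Assertion (a) contains the nontrivial implication of [10, Thm 5.1]. Its remainder cannot be reduced: $f(x):=-\int_0^{\max(x,0)}\mu$ has a $\mu$-monotone subjet and gives equality for $x=0<y$.

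**Theorem 3.2.** *For a modulus $\mu$ the following assertions are equivalent:*

(a) *$(D_1)$ holds;*

(b) *for every Asplund space $X$ and $f\in\mathcal S(X)$, every $\mu$-monotone open subset of $Jf$ is locally homeomorphic to $X$;*

(c) *every such subset is locally connected.*

*If $X$ is instead a fixed infinite dimensional Hilbert space, then* (b) *and* (c) *are each equivalent to $(D_2)$.*

**Examples.** Theorem 3.1(b) applies to convex functions ($\mu=0$), to prox-regular functions ($\mu$ linear) and to all Hölder moduli, in any Asplund space. For $\mu(t)=(\log(1/t))^{-\alpha}$ near $0$, the two conditions read $\alpha>1$ and $\alpha>1/2$. The Asplund assumption cannot be dropped. Indeed, the subjet of the indicator function of a point is a copy of the dual space, which is not locally separable when the space is separable and not Asplund.

The proofs occupy the rest of the paper. Replacing $f$ with $f(\bar x+\cdot)-f(\bar x)-\bar x^*$, we assume $\bar\jmath=0$. Choose $\ell>0$ such that
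$$M:=\{(x,x^*):x^*\in\partial f(x),\ \max(\|x\|,\|x^*\|,|f(x)|)<7\ell\}$$
is $\mu$-monotone. Then choose $0<r\le\min(\ell,1)/20$ with $\mu(22r)\le\ell$ and $f\ge-\ell\|\cdot\|$ on $B[0,20r]$. Until the end of Section 5 we set
$$G:=\{z\in M:\|z\|<r\},\qquad\delta:=r/20\le1/400.$$

*Proof of Theorem 3.1(a).* Given $(x,x^*)\in G$ and $\varepsilon\in(0,\ell)$, put
$$\psi(t):=\int_0^t\mu+\varepsilon t+3\ell\max(t-2r,0),\qquad k(y):=\psi(\|y-x\|)-\langle x^*,y-x\rangle.$$
The function $k$ is convex and is $6\ell$-Lipschitzian on $B[0,21r]$. Moreover $k(0)\le3\ell r$ and $k(y)\ge2\ell\|y\|-8\ell r$. Hence every minimizing sequence of $f+k$ on $B[0,20r]$ satisfies $\limsup\|y_n\|\le11r$ and $\limsup|f(y_n)|\le11\ell r$. Lemma 2.1 applies, and $(y_n,y_n^*)\in M$ for large $n$.

With $d_n:=\|u_n-x\|$ one has $\langle u_n^*+x^*,u_n-x\rangle\ge(\mu(d_n)+\varepsilon)d_n$. Therefore
$$-\mu(d_n)d_n-o(1)\le\langle y_n^*-x^*,y_n-x\rangle\le-(\mu(d_n)+\varepsilon)d_n+o(1).$$
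Thus $y_n\to x$, and by lower semicontinuity $x$ minimizes $f+k$ on $B[0,20r]$. For $\|y\|\le r$, letting $\varepsilon\to0$ gives (3.1). $\square$

By (3.1), $f$ is $2\ell$-Lipschitzian on the projection of $G$ to $X$, and $|f|\le2\ell r$ there. So $G$ is bi-Lipschitz homeomorphic to an open neighborhood of $0$ in $Jf$. Furthermore, *$G$ is closed in the open ball $\{\|z\|<r\}$*. Indeed, at a limit $(x,x^*)$ in that ball, lower semicontinuity preserves (3.1) and the bound $f(x)\le2\ell r$, while $f(x)\ge-\ell r$. Hence $x^*\in\partial f(x)$ and $(x,x^*)\in G$.

For $z=(x,x^*)$ and $w=(y,y^*)$ in $G$, relation (2.1) gives
$$Q_\lambda(z-w)\ge-\mu(\lambda)(t+t^2),\qquad t:=\|x-y\|/\lambda\le\|z-w\|_\lambda.\tag{3.2}$$
The first part of the next lemma is a local form of quasidensity.

**Lemma 3.3.** *Let $w\in G$, $c\in Z$ and $\lambda\in(0,1]$.*

(a) *If $\|w\|$, $\|c-w\|_\lambda$ and $\mu(\lambda)$ are at most $\delta$, then $\inf_{z\in G}\Delta_\lambda(z-c)=0$.*

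(b) *If $z\in G$, $\|c-w\|_\lambda\le s$, $\Delta_\lambda(z-c)\le s^2$ and $\mu(\lambda)\le\min(s,1/4)$, then $\|z-w\|_\lambda\le13s$.*

*Proof.* (a) Write $w=(x,x^*)$, $c=(v,v^*)$ and $k(y):=\|y-v\|^2/(2\lambda)-\langle v^*,y-x\rangle$. For $t:=\|y-x\|/\lambda\le7\delta$, (3.1) yields
$$(f+k)(y)-(f+k)(x)\ge\lambda t(t/2-3\delta).$$
So minimizing sequences on $B[x,7\lambda\delta]$ satisfy $\limsup\|y_n-x\|\le6\lambda\delta$, and Lemma 2.1 applies. Since $u_n^*+v^*$ is a subgradient of $\frac12\|\cdot\|^2$ at $(u_n-v)/\lambda$, we have $\Delta_\lambda((u_n,-u_n^*)-c)=0$ and $\|y_n^*\|\le9\delta+o(1)$. Also $\|y_n\|\le8\delta$ and $-\ell r\le f(y_n)\le2\ell r+15\delta^2+o(1)$. Hence $(y_n,y_n^*)\in G$ for large $n$, and (2.2) gives the assertion.

(b) For $d:=\|z-w\|_\lambda$, relations (3.2) and (2.2) give
$$d^2/4-sd\le\Delta_\lambda(z-w)\le s^2+s(2d+s),$$
whence $d\le13s$. $\square$

## 4 The Case of Hilbert Spaces

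Here we link the Minty maps of consecutive scales by homeomorphisms, in such a way that the errors add up in squares.

*Proof of Theorem 3.1(c).* Identify $X^*$ with $X$, denote the norm by $|\cdot|$, and let $\sigma:=\delta/60$. Set
$$\lambda_k:=2^{-k}\lambda_0,\quad\varepsilon_k:=\mu(\lambda_k),\quad E_k:=\Big(\sum_{j\ge k}\varepsilon_j^2\Big)^{1/2},\quad q_k(x,x^*):=x/\lambda_k+x^*,$$
where $\lambda_0\in(0,1]$ is so small that $E_0\le\sigma$. Then $\Delta_{\lambda_k}=\frac12|q_k|^2$. Lemma 3.3(b) with $c=w$ gives
$$\|z-w\|\le13\max(|q_k(z-w)|,\varepsilon_k)\qquad(z,w\in G).\tag{4.1}$$

*Step 1: one change of scale.* Let $n_k(x,x^*):=x^*-x/\lambda_k$, so that $q_k=(2q_{k+1}+n_k)/3$. For $z,w\in G$, write $z-w=(\lambda_k\xi,\eta)$. By (3.2) and $\varepsilon_k\le1/4$,
$$|n_k(z-w)|^2-|q_{k+1}(z-w)|^2=-3|\xi|^2-6\langle\xi,\eta\rangle\le-\tfrac32|\xi|^2+6\varepsilon_k|\xi|\le6\varepsilon_k^2.$$
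Thus, if $(1_z)$ is the canonical basis of $\ell_2(G)$, the assignment
$$(q_{k+1}(z),\sqrt3\,\varepsilon_k1_z)\longmapsto n_k(z)\qquad(z\in G)$$
is a well defined nonexpansive map from a subset of the Hilbert space $X\oplus\ell_2(G)$ into $X$. By Kirszbraun's theorem it has a nonexpansive extension to the whole space. Let $N_k(y)$ be the value of this extension at $(y,0)$, so that
$$|N_k(y)-n_k(z)|^2\le|y-q_{k+1}(z)|^2+3\varepsilon_k^2.$$
The map $\theta_k:=(2I+N_k)/3$ is nonexpansive. It is bijective by the contraction principle, and its inverse is $3$-Lipschitzian. By convexity of $|\cdot|^2$,
$$|\theta_k(y)-q_k(z)|^2\le|y-q_{k+1}(z)|^2+\varepsilon_k^2\qquad(y\in X,\ z\in G).$$
For $\Theta_{k,j}:=\theta_k\circ\dots\circ\theta_{j-1}$, with $\Theta_{k,k}:=I$, it follows that
$$|\Theta_{k,j}(y)-q_k(z)|^2\le|y-q_j(z)|^2+E_k^2.\tag{4.2}$$

*Step 2: an embedding.* For $i\ge j\ge k$, (4.2) gives $|\Theta_{k,i}q_i-\Theta_{k,j}q_j|\le|\Theta_{j,i}q_i-q_j|\le E_j$ on $G$. So $\Theta_{k,j}q_j$ converges uniformly on $G$ to a uniformly continuous map $\Phi_k$. One has $|\Phi_k-q_k|\le E_k$ and $\Phi:=\Phi_0=\Theta_{0,k}\Phi_k$. By (4.1),
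$$\|z-w\|\le13\big(3^k|\Phi(z)-\Phi(w)|+2E_k\big)\qquad\text{for all }k.$$
Hence $\Phi$ is injective with a uniformly continuous inverse. Moreover $|\Phi(0)|\le\sigma$.

*Step 3: the image contains $B(0,2\sigma)$.* Let $|y|<2\sigma$ and $y_k:=\Theta_{0,k}^{-1}(y)$. We construct $z_k\in G$ with $|q_k(z_k)-y_k|\le2^{-k}\sigma$. Lemma 3.3(a) with $w=0$ and $c=(0,y)$ provides $z_0$.

Given $z_k$, (4.2) yields $|q_0(z_k)|\le4\sigma$, so that $\|z_k\|\le52\sigma<\delta$ by (4.1). Since $|\theta_k(q_{k+1}(z_k))-y_k|\le2\sigma$, we also have $|q_{k+1}(z_k)-y_{k+1}|\le6\sigma$. Lemma 3.3(a), with $\lambda=\lambda_{k+1}$, $w=z_k$ and $c=z_k+(0,y_{k+1}-q_{k+1}(z_k))$, provides $z_{k+1}$.

Now $|\Phi(z_k)-y|\le E_k+2^{-k}\sigma\to0$. By Step 2, $(z_k)$ is a Cauchy sequence. Its limit $z$ has norm at most $\delta$, hence belongs to $G$, and $\Phi(z)=y$. Thus $\Phi^{-1}(B(0,2\sigma))$ is the required neighborhood. $\square$

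## 5 The Case of Asplund Spaces

In this section $(D_1)$ holds. The function $D(\lambda):=\sum_{k\ge0}\mu(2^{-k}\lambda)$ is continuous and nondecreasing on $[0,1]$, with $D(0)=0$. We fix $\gamma:=10^{-9}$.

We first build a continuous substitute for the resolvent. In the next two statements $P$ is a metric space, the maps $c:P\to Z$, $\lambda:P\to(0,1]$ and $s:P\to(0,\infty)$ are continuous, and inequalities are understood pointwise.

**Lemma 5.1.** *If $\|c\|+15s\le\delta$, $d_\lambda(c,G)<s$ and $\mu(\lambda)\le\gamma^2s$, there is a continuous map $c':P\to Z$ with*
$$\|c'-c\|_\lambda\le14s,\qquad\Delta_\lambda(c'-c)\le200\gamma^2s^2,\qquad d_\lambda(c',G)<30\gamma s.$$

*Proof.* By Lemma 3.3(a), the open sets $\{\Delta_\lambda(z-c)<\gamma^2s^2\}$, $z\in G$, cover $P$. Take a subordinate locally finite partition of unity $(t_z)$ and set $c':=\sum t_zz$.

Fix a point of $P$, and call $z$ active if $t_z>0$ there. Pick $w\in G$ with $\|c-w\|_\lambda<s$. By Lemma 3.3(b), the active points, hence also $c'$, are within $13s$ of $w$ for $\|\cdot\|_\lambda$. This gives the first estimate. Both parts of Lemma 3.3, applied to $c'$, then give $z'\in G$ with $\Delta_\lambda(z'-c')<\gamma^2s^2$ and $\|z'-w\|_\lambda\le169s$. Since $182s\le1$, (3.2) shows that $Q_\lambda\ge-364\gamma^2s^2$ on the difference of any two points taken among $z'$ and the active points.

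Put $V:=\frac12\sum_{z,\tilde z}t_zt_{\tilde z}Q_\lambda(z-\tilde z)\ge-182\gamma^2s^2$. As $Q_\lambda$ is a quadratic form,
$$\sum t_zQ_\lambda(z-b)=Q_\lambda(c'-b)+V\qquad(b\in Z).$$
Taking $b=c$ and using the convexity of $\|\cdot\|_\lambda^2$, we get $\Delta_\lambda(c'-c)+V\le\gamma^2s^2$. This proves the second estimate and shows that $V\le\gamma^2s^2$. Taking $b=z'$, we get $Q_\lambda(z'-c')\ge-365\gamma^2s^2$. Hence $\frac12\|z'-c'\|_\lambda^2\le366\gamma^2s^2$, which gives the third estimate. $\square$

**Proposition 5.2.** *If $\|c\|+30s\le\delta$, $d_\lambda(c,G)<s$ and $D(\lambda)\le\gamma^3s$, there is a continuous map $R:P\to G$ with*
$$\|R-c\|_\lambda\le30s,\qquad\Delta_\lambda(R-c)\le10^{-4}s^2.$$

*Proof.* Let $\lambda_k:=2^{-k}\lambda$, $s_0:=s$ and $s_{k+1}:=60\gamma s_k+\gamma^{-2}\mu(\lambda_{k+1})$. Summation gives $\sum_{k\ge1}s_k\le122\gamma s\le s$. This series converges uniformly on $P$, being dominated by the one obtained for $s=\delta$ and $\lambda=1$.

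Starting from $c_0:=c$, apply Lemma 5.1 to $(c_k,\lambda_k,s_k)$ to obtain $c_{k+1}$. Its assumptions persist, because $\|\cdot\|_{\lambda_{k+1}}\le2\|\cdot\|_{\lambda_k}$ and
$$\|c_k\|+15s_k\le\|c\|+15\sum_{j\le k}s_j\le\delta.$$
Since $\|c_{k+1}-c_k\|_\lambda\le14s_k$, the sequence $(c_k)$ converges uniformly to a continuous map $R$. Its values lie in the closure of $G$ and have norm at most $\delta$, so they belong to $G$. Finally, $\|R-c\|_\lambda\le28s$ and $\|R-c_1\|_\lambda\le1708\gamma s$. By (2.2),
$$\Delta_\lambda(R-c)\le(200\gamma^2+42\cdot1708\gamma)s^2\le10^{-4}s^2.\qquad\square$$

*Proof of Theorem 3.1(b).* If $\dim X<\infty$, a Euclidean renorming only multiplies the modulus by a constant, and $(D_1)$ implies $(D_2)$. So Section 4 applies. Let $X$ be infinite dimensional, of density $\kappa$. The space $Y:=\{z\in G:\|z\|<\delta\}$ is completely metrizable and has density at most $\kappa$. It suffices to check the other assumptions of Theorem 2.2.

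*Step 1: $Y$ is an ANR.* For $\|c\|<\delta$ put $\lambda(c):=d_1(c,G)^{1/2}$ and $s(c):=2\lambda(c)+\gamma^{-3}D(\lambda(c))$. The open set $U:=\{c:\|c\|+30s(c)<\delta\}$ satisfies $U\cap G=Y$. Proposition 5.2 applies to the inclusion map of $P:=U\setminus G$. Since $s$ is continuous and vanishes on $Y$, the resulting map $R$ extends continuously to $U$ by the identity on $Y$. Then $Y$ is a retract of the open subset $R^{-1}(Y)$ of $Z$, hence an ANR.

*Step 2: displacements in $Y$.* Let $\mathcal U$ be an open cover of $Y$ and let $\Lambda$ be the inverse of the increasing function $t\mapsto t+\gamma^{-3}D(t)$. For $z\in Y$ we now set
$$s(z):=10^{-3}\min\Big(\delta-\|z\|,\ \sup_{O\in\mathcal U}d_1(z,Y\setminus O)\Big),$$
$$\lambda(z):=\Lambda(s(z)),\qquad\omega(z):=\Lambda(s(z)/2)\,s(z)/1600.$$
These functions are positive and continuous, and $s$ is $10^{-3}$-Lipschitzian.

Given a continuous map $e:Y\to B_{X^*}$, apply Proposition 5.2 to $c(z):=z+(0,s(z)e(z))$, with $2s$ in place of $s$. Call the resulting map $R_e$. Write $z=(x,x^*)$ and $z':=R_e(z)=(v,v^*)$, and evaluate $\lambda,s,e$ at $z$. Then $\|z'-z\|_\lambda\le61s$. So $R_e$ maps $Y$ into $Y$ and is $\mathcal U$-close to the identity. Moreover $s(z')\le2s$, so that
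$$\lambda s/800\ge\omega(z').\tag{5.1}$$
For $a:=(v-x)/(\lambda s)$ and $a^*:=(v^*-x^*)/s$, Proposition 5.2 and (3.2) give
$$\tfrac12\|a\|^2+\tfrac12\|a^*-e\|^2+\langle a^*-e,a\rangle\le4\cdot10^{-4},\qquad\langle a^*,a\rangle\ge-122\gamma^3.$$
Hence $\frac12\|a^*-e\|^2\le\langle e,a\rangle+1/400$, and consequently
$$\langle e,v-x\rangle\ge\lambda s/400\qquad\text{or}\qquad\|v^*-x^*-se\|\le s/10.\tag{5.2}$$

*Step 3: two curves.* An infinite dimensional separable subspace of $X$ has a separable dual, so it contains a weakly null sequence $(y_n)$ of unit vectors. Take norming functionals $y_n^*\in B_{X^*}$. Along a subsequence they converge weak* to some $y^*$. Then $e_n:=(y_n^*-y^*)/2$ is weak* null and $\langle e_n,y_n\rangle\to1/2$. After a further extraction, $\langle e_n,y_n\rangle\ge0.45$ and $|\langle e_n,y_m\rangle|\le0.01$ for $n\ne m$.

Linear interpolation gives continuous curves $\hat e:[1,\infty)\to B_{X^*}$ and $\hat y:[1,\infty)\to B_X$. As $t\to\infty$ they tend to $0$ in the weak* and weak topologies respectively, and $\langle\hat e(t),\hat y(t)\rangle\ge1/5$ for all $t$.

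*Step 4: condition* (T1). There is a continuous function $T:Y\to[1,\infty)$ such that
$$|\langle\hat e(t),x\rangle|\le\lambda(z)s(z)/800,\qquad|\langle x^*,\hat y(t)\rangle|\le s(z)/20\qquad(t\ge T(z)).$$
Indeed, a constant works near each point, and a partition of unity patches these constants. Let $R_n:=R_e$ for $e(z):=\hat e(n+T(z))$. By (5.1) and (5.2), every $z'=(v,v^*)\in R_n(Y)$ satisfies
$$\max\big(\langle\hat e(t),v\rangle,\langle v^*,\hat y(t)\rangle\big)\ge\omega(z')$$
for some $t\ge n$. Each point of $Y$ has a neighborhood on which this inequality fails for all large $t$. Thus the family $(R_n(Y))$ is locally finite.

*Step 5: condition* (T2). We define $g'_\alpha$ by transfinite induction. Let $z=(x,x^*)$ range over the image of $g_\alpha$, and $(u,u^*)$ over the images of the maps $g'_\beta$, $\beta<\alpha$. Form the sets
$$A:=\Big\{\frac{x-u}{\lambda(z)s(z)}\Big\}\subset X,\qquad A^*:=\Big\{\frac{u^*-x^*}{s(z)}\Big\}\subset X^*.$$
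We claim that some $e\in B_{X^*}$ satisfies $|e|\le1/800$ on $A$ and $d(e,A^*)\ge1/6$.

If $\kappa$ is countable, both sets are compact, and $e:=\hat e(t)$ works for large $t$. Otherwise both sets have density less than $\kappa$. If $E$ is the closed span of $A$, then $X/E$ has density $\kappa$, so $E^\perp=(X/E)^*$ has density at least $\kappa$. By Riesz's lemma, the unit ball of $E^\perp$ contains $\kappa$ points at mutual distances at least $1/2$. They cannot all be at distance less than $1/6$ from $A^*$, and the claim follows.

Set $g'_\alpha:=R_e\circ g_\alpha$ with this constant $e$. By (5.2), each point $z'=R_e(z)$ of its image is at distance at least $\min(\lambda s/800,s/15)\ge\omega(z')$ from all earlier images. Since $\omega$ is positive and continuous, the images form a discrete family. $\square$

## 6 Subjets Which Are Not Locally Connected

We first construct a barrier which approximate critical points cannot cross. The idea is the infinite shift known as the Eilenberg swindle. Starting from a quadratic function, one digs infinitely many wells, carries the minimizer of each well to the next one inside a small trap, and then fills the wells. Let $H:=\ell_2$, with norm $|\cdot|$ and orthonormal basis $(e_i)_{i\ge0}$, and let $\eta:=1/100$.

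**Lemma 6.1.** *There are bounded functions $b,\tau:\mathbb R\times H\to\mathbb R$, with bounded Lipschitzian derivatives, such that:*

(a) *$b(t,\cdot)=0$ for $t\notin(0,1)$, $\tau(t,\cdot)=0$ for $t\le0$, and $\tau(t,\cdot)=1$ for $t\ge1$;*

(b) *$|u+\nabla_ub(t,u)|\ge\eta$ whenever $0<\tau(t,u)<1$.*

*Proof.* We work on the time interval $[0,7]$ and rescale at the end. Take a smooth function $\chi:\mathbb R_+\to[0,1]$, equal to $1$ on $[0,1/10]$ and to $0$ on $[1,\infty)$, with $\chi'<0$ in between. Take smooth functions $\alpha,n:\mathbb R\to[0,1]$ with $\alpha=1$ on $[1,5]$, $\alpha=0$ outside $(0,6)$, $n=0$ on $(-\infty,2]$ and $n=1$ on $[3,\infty)$. With $m(t):=n(t-1)$ and $a_i:=10e_i$, define the paths
$$v_0:=n\,\big((1-m)a_0+ma_1\big),\qquad v_i:=(1-m)a_i+ma_{i+1}\quad(i\ge1).$$
They have a common Lipschitz constant $L_0$, and at each time their mutual distances exceed $5$. Set
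$$W(u):=\tfrac12|u|^2-A\sum_{j\ge1}\chi(|u-a_j|),$$
$$b(t,u):=-\alpha(t)\Big(A\sum_{j\ge1}\chi(|u-a_j|)+A'\sum_{i\ge0}\chi(3|u-v_i(t)|)\Big),$$
and $h(t,u):=\frac12|u|^2+b(t,u)$. The constant $A$ is chosen so that $A|\chi'|\ge12$ on $[1/9,2/3]$. Then $A'$ is chosen so that $3A'|\chi'|\ge1+\sup_{|u|\le11}|\nabla W(u)|$ on $[1/3,2/3]$. In each sum the supports are uniformly separated, so $b$ has the required regularity.

*Approximate critical points of $W$.* For $j\ge1$, the radial derivative of $W$ about $a_j$ is at least $1$ when $1/9\le|u-a_j|\le2/3$. On $B[a_j,1]$ one has $\nabla W(u)=u+\nu(u-a_j)$ with $\nu=\nu(u)\ge0$, hence $|\nabla W(u)|\ge d(u,\mathbb Re_j)$. Therefore
$$\{|\nabla W|<\eta\}\subset B(0,\eta)\cup\bigcup_{j\ge1}B(a_j,1/9)\cup S,\tag{6.1}$$
where
$$S:=\bigcup_{j\ge1}\{u:2/3\le|u-a_j|\le1,\ d(u,\mathbb Re_j)\le\eta\}.$$
The segments described by the paths either have $a_j$ as an endpoint and make an angle $\pi/4$ with $\mathbb Re_j$, or lie in $e_j^\perp$. Thus
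$$d(v_i(t),S)\ge(2/3-\eta)/\sqrt2-\eta>1/3+1/10.\tag{6.2}$$

*Approximate critical points of $h$.* Put
$$C_t:=\{u:|\nabla_uh(t,u)|<\eta\},\qquad K_t:=S\cup\bigcup_{i\ge0}B[v_i(t),1/9],$$
and $F_t:=C_t\setminus K_t$ for $t\in[1,5]$. We claim that
$$d(u,K_t)\ge1/10\qquad(t\in[1,5],\ u\in F_t).\tag{6.3}$$
The choice of $A'$ forces $|u-v_i(t)|>2/9$ for all $i$, so only the distance to $S$ is in question. If $|u-v_i(t)|\le1/3$ for some $i$, use (6.2). Otherwise $\nabla_uh(t,u)=\nabla W(u)$, and (6.1) with $u\notin S$ gives the claim.

For $t\in[1,2]$ the points $v_i(t)$ are $0,a_1,a_2,\dots$, and for $t\in[4,5]$ they are $a_1,a_2,\dots$. In both cases the radial derivative of $h$ about $v_i(t)$ is at least $1/9$ when $1/9\le|u-v_i(t)|\le1/3$. With (6.1), this gives $F_t=\emptyset$ on $[1,2]$ and $F_t=B(0,\eta)$ on $[4,5]$. Accordingly, set $F_t:=\emptyset$ for $t<1$ and $F_t:=B(0,\eta)$ for $t>5$. For $t\ge4$ the set $C_t\setminus F_t$ lies in $\bigcup_{j\ge1}B[a_j,1]$, and it is empty for $t\ge6$.

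*Separation.* The sets
$$\Gamma_0:=\{(t,u):t\le0\text{ or }u\in C_t\setminus F_t\},\qquad\Gamma_1:=\{(t,u):t\ge7\text{ or }u\in F_t\}$$
are at positive distance. To see this, it suffices to consider $u\in F_t$ and $u'\in C_{t'}\setminus F_{t'}$ with $|t-t'|\le1$. If $t,t'\in[1,5]$, then $u'\in K_{t'}$ and (6.3) gives $|u-u'|\ge1/10-L_0|t-t'|$. Otherwise, since $t>2$, we have $t,t'\ge4$, and then $|u-u'|\ge8$.

Take a bounded Lipschitzian function equal to $i$ on $\Gamma_i$ for $i=0,1$. By the Lasry–Lions theorem [6], such a function on a Hilbert space is a uniform limit of functions with bounded Lipschitzian derivatives. Composing an approximation within $1/4$ with a smooth cutoff, we get $\tau$ equal to $i$ on $\Gamma_i$. If $0<\tau(t,u)<1$, then $u\notin C_t$. It remains to replace $t$ with $7t$. $\square$

We now nest these barriers, so that many of them must be crossed simultaneously.

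**Theorem 6.2.** *Let $p=1$ and $X=c_0(H)$, or $p=2$ and $X=\ell_2(H)$. If the modulus $\mu$ fails $(D_p)$, there is $f\in\mathcal S(X)$ such that the whole of $Jf$ is $\mu$-monotone, $0\in Jf$, and $Jf$ is not locally connected at $0$.*

*Proof.* Note that $X^*=\ell_p(H)$ is separable, so $X$ is an Asplund space. Let $L\ge1$ bound $|b|$, the first partial derivatives of $b$ and $\tau$, and the Lipschitz constants of these derivatives for the norm $|t|+|u|$. Put
$$q:=\eta/(4L^2),\qquad w_k:=q^k,\qquad\varepsilon_k:=\mu(w_k^2)\qquad(k\ge1).$$
Then $(\varepsilon_k)$ is nonincreasing, tends to $0$, and $\sum\varepsilon_k^p=\infty$. Split the positive integers into consecutive finite blocks so that, in each block, the sum of $\varepsilon_k^p$ over the indices other than the first is at least $1$.

For $x=(x_k)\in X$ let $u_k:=x_k/w_k$. If $k$ is the first index of a block, set $s_k:=\langle e_0,u_k\rangle-1$ and $b_k:=0$. Otherwise set
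$$s_k:=\tau(s_{k-1},u_k),\qquad b_k:=b(s_{k-1},u_k).$$
Define
$$f(x):=\sum_k\varepsilon_kw_k\big(\tfrac12|u_k|^2+b_k\big).$$
This is the sum of a proper l.s.c. convex function and a uniformly convergent series of continuous functions, so $f\in\mathcal S(X)$.

*Step 1: subgradients.* At points of its domain, $f$ is differentiable in each variable $x_j$ separately. So every $x^*\in\partial f(x)$ satisfies
$$x_j^*=\varepsilon_ju_j+g_j(x),\qquad g_j:=\sum_{k\ge j}\varepsilon_kq^{k-j}\nabla_{u_j}b_k,$$
where only the indices in the block of $j$ contribute.

By induction, $s_k$ is $(2L/w_k)$-Lipschitzian in $x$, and so are the partial derivatives of $b$ and $\tau$ evaluated at $(s_{k-1},u_k)$. By the chain rule, $\nabla_{u_j}b_k$ is zero or a product of $k-j+1$ factors, each bounded by $L$ and $(2L/w_k)$-Lipschitzian. We use $qL\le1/4$, $2qL^2=\eta/2$ and $(i+1)4^{-i}\le2^{-i}$. For $\rho:=\|x-y\|$ we obtain
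$$|g_j|\le2L\varepsilon_j,\qquad|g_j-\varepsilon_j\nabla_{u_j}b_j|\le\eta\varepsilon_j/2,\tag{6.4}$$
$$|g_j(x)-g_j(y)|\le2L\sum_{k\ge j}2^{j-k}\varepsilon_k\min(1,\rho/w_k).\tag{6.5}$$

*Step 2: semimonotonicity.* Let $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, with $\rho>0$. Then $\langle x^*-y^*,x-y\rangle=\sum T_j$, where
$$T_j:=\varepsilon_j|x_j-y_j|^2/w_j+\langle g_j(x)-g_j(y),x_j-y_j\rangle.$$
If $w_j\le\rho$, then $\varepsilon_j\le\mu(\rho)$, and (6.4) gives $T_j\ge-4L^2\varepsilon_jw_j$. These terms sum to at least $-8L^2\mu(\rho)\rho$.

For the other terms, (2.1) gives $\varepsilon_k\le(1+w_k^2/\rho)\mu(\rho)$, so that
$$\sum_{w_k>\rho}\varepsilon_k\rho/w_k\le\mu(\rho)\sum_{w_k>\rho}(\rho/w_k+w_k)\le3\mu(\rho).$$
Summing (6.5), and separating the indices $k$ with $w_k>\rho$ from the others, we get
$$\sum_{w_j>\rho}|g_j(x)-g_j(y)|\le2L\big(6\mu(\rho)+2\mu(\rho)\big).$$
Hence $\sum T_j\ge-24L^2\mu(\rho)\rho$. Thus $f/(24L^2)$ has a $\mu$-monotone subjet. That subjet is linearly homeomorphic to $Jf$, so it remains to study $Jf$.

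*Step 3: points of $Jf$ tending to $0$.* Let $f_n$ be the part of the sum defining $f$ which corresponds to the $n$-th block, and let $i$ be the first index of that block. If $|u_i|\le1$, all the $b_k$ of the block vanish, by Lemma 6.1(a). If $|u_i|>1$, then $f_n\ge\varepsilon_iw_i(1/2-2qL)$. In both cases $f_n\ge0$. Since $f(0)=0$, we get $0\in Jf$.

Let $x^{(n)}$ have $u_i=3e_0$ and all other coordinates zero. Near $x^{(n)}$ one has $s_i>1$, so the later $s_k$ of the block equal $1$ and its $b_k$ vanish. Thus $f_n$ is a continuous quadratic form near $x^{(n)}$. Since $f\ge f_n$ with equality at $x^{(n)}$, the derivative of $f_n$ at this point belongs to $\partial f(x^{(n)})$. Its norm is $3\varepsilon_i$, and $f(x^{(n)})=9\varepsilon_iw_i/2$. The corresponding points $\zeta_n\in Jf$ therefore tend to $0$.

*Step 4: the obstruction.* Let $C\subset Jf$ be connected and contain $0$ and $\zeta_n$. If $l$ is the last index of the $n$-th block, the continuous function $s_l$ equals $0$ at $0$ and $1$ at $x^{(n)}$. So $s_l(x)=1/2$ for some $(x,x^*,f(x))\in C$. By Lemma 6.1(a) and backward induction, $0<s_k(x)<1$ for all $k$ in the block. Lemma 6.1(b) and (6.4) then give $|x_k^*|\ge\eta\varepsilon_k/2$ for $i<k\le l$. Consequently
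$$\|x^*\|\ge\frac\eta2\Big(\sum_{i<k\le l}\varepsilon_k^p\Big)^{1/p}\ge\frac\eta2.$$
Thus no neighborhood of $0$ in $Jf$ contained in $\{\|x^*\|<\eta/2\}$ is connected. $\square$

*Proof of Theorem 3.2.* In both settings, (a)⇒(b) follows from Theorem 3.1, and (b)⇒(c) is clear. Theorem 6.2 gives (c)⇒(a) for Asplund spaces and for the Hilbert space $\ell_2(H)$, which is isometric to $\ell_2$. Any infinite dimensional Hilbert space can be written $\ell_2(H)\oplus X'$. Extending $f$ independently of the second variable gives a $\mu$-monotone subjet homeomorphic to $Jf\times X'$, which is not locally connected. $\square$
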